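# Diffusion LMS with Independent Local Constraints: A Sharp Bias Limit for Networks with Few Short Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the diffusion LMS algorithm of Nassif, Richard, Ferrari and Sayed, in which the agents' parameter vectors are tied by local linear equations of full row rank. We show that this rank condition limits performance. Each agent takes part in a bounded number of constraints, and performance is measured by the coefficient $\beta$ of the step-size in the worst-case steady-state bias with white regressors.

Consider a bounded-degree network whose cycles shorter than $g$ are vertex-disjoint. Independent constraints that span boundedly many hops and offer every agent a cooperation gain $G>1$ must have $1+\beta=\Omega(\min\{g,\log G\}^2)$, whatever their coefficients and dimensions. The dependence on $g$ is sharp. When agreement is enforced by link constraints, the optimum of $1+\beta$ over networks with $N$ agents and girth at least $g\ge4$ is $\Theta(\min\{N,g^2\})$ for vector tasks and $\Theta(N)$ for scalar tasks.

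On every bounded-degree expander, we construct independent agreement constraints with $\beta=O(\log^2N)$ when a constraint may involve a whole neighborhood, and with $\beta=O(\log^4N)$ for link constraints and vector tasks. Consequently, on almost every regular network of fixed degree at least three, the best $N-1$ neighborhood equations for scalar agreement give $\beta=\Theta(\log^2N)$, whereas $N$ equations give $\beta=O(1)$.

## I. Introduction

In single-task estimation over a network, all agents look for the same parameter vector. Primal strategies with a constant step-size $\mu$ find it up to a bias of order $\mu$, whose coefficient grows as the spectral gap of the combination matrix shrinks [2], [3]. Sparse networks can have a large gap. Random regular graphs do [4], and spectral sparsification preserves the gap up to a constant factor with $O(N)$ weighted links [5]. These networks use more links than the $N-1$ that suffice to enforce agreement.

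In multitask estimation, the parameter vectors are related but need not be equal. Nassif, Richard, Ferrari and Sayed [1] address the problem

$$
\min_{w_1,\dots,w_N}\ \sum_{k=1}^N J_k(w_k)\quad\text{subject to}\quad \sum_{k\in\mathcal I_p}D_{pk}w_k+b_p=0\ \text{ for all }p. \tag{1}
$$

Their agents adapt, project onto each local constraint, and average the projections. They assume that the agents in a constraint are mutual neighbors and that the constraint matrix has full row rank. They derive the mean and mean-square behavior, and observe numerically a bias of order $\mu$. Later works establish small step-size guarantees under subspace constraints [6] and remove the bias with additional variables [7], [8]. We ask how small the bias coefficient in [1] can be made by choosing the equations that describe the feasible set.

The rank assumption looks harmless, since redundant equations can be deleted. It is also useful. It holds exactly when the constraints are feasible for every choice of the $b_p$. It minimizes the number of scalar equations, each of which costs one transmitted number per direction when it is placed on a link.

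The assumption nevertheless has a price. For illustration, take a random cubic network whose agents must agree on a scalar, with boundedly many constraints per agent. Our results give the following bias coefficients with high probability.

| Equations enforcing agreement | Number | Bias coefficient |
|---|---|---|
| Equality along a spanning tree | $N-1$ | $\Omega(N)$ |
| Best independent equations, each within a neighborhood | $N-1$ | $\Theta(\log^2N)$ |
| Each agent equals the average of its neighbors | $N$ | $O(1)$ |

Thus the last redundant equation is worth a factor of order $\log^2N$, even if all the other equations are redesigned.

Theorem 1 gives the lower bound for general multitask constraints on networks with few short cycles. Theorem 2 determines the optimal order for agreement at every network size and girth at least four, under the locality assumption of [1]. Theorem 3 gives constructions on any prescribed bounded-degree expander.

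Several earlier ideas are related. Sparse, numerically stable bases are a classical concern in null-space methods [9]. Lew *et al.* [10] study gaps of vector-valued link constraints arising from rigidity, and bound the gap of minimally rigid graphs by a constant. Over finite fields, locally testable codes require redundant checks [11].

Closest to our lower bound is an obstruction from coarse index theory, due to Higson and developed for graphs of large girth by Willett and Yu [12]. It combines Atiyah's trace argument on a covering space [13] with localization. We use that mechanism in an elementary quantitative form. To our knowledge, the sharp rate and the matching constructions on prescribed networks are new.

**Notation.** The symbols $(\cdot)^\top$, $(\cdot)^\dagger$ and $\|\cdot\|$ denote transpose, pseudo-inverse, and the Euclidean or spectral norm. We write $\|u\|_A^2=u^\top Au$. Networks are connected and undirected, and the neighborhood $\mathcal N_k$ includes $k$. The girth is the length of a shortest cycle, and is infinite for a tree. The graph Laplacian is $\Lambda$, and its second smallest eigenvalue is the algebraic connectivity. The letter $C$ denotes an absolute constant that may change between occurrences.

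## II. Problem Formulation and Bias Coefficient

### A. Problem formulation and assumptions

Agent $k$ observes $d_k(i)=x_k^\top(i)w_k^o+z_k(i)$, where $w_k^o\in\mathbb R^{M_k}$, and $J_k$ is its mean-square error. The regressors are independent over time and space, with covariances $R_{x,k}\succ0$. The noise has zero mean and is independent of the regressors. Let $\mathcal R=\operatorname{diag}\{R_{x,k}\}$ and $M=\sum_kM_k$.

Write the constraints, assumed feasible, as $\mathcal Dw+b=0$. Let $\mathcal D_p$ be the $p$-th block row of $\mathcal D$. Agent $k$ belongs to $j_k\ge1$ constraints, and $\mathcal J=\operatorname{diag}\{j_kI_{M_k}\}$. The algorithm recommended in [1] is

$$
\begin{aligned}
\psi(i+1)&=w(i)+\mu\mathcal J^{-1}\operatorname{col}\{x_k(i)[d_k(i)-x_k^\top(i)w_k(i)]\},\\
w(i+1)&=\psi(i+1)-\mathcal J^{-1}\sum_p\mathcal D_p^\dagger[\mathcal D_p\psi(i+1)+b_p].
\end{aligned}\tag{2}
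$$

**Assumption 1 (Locality).** We have $j_k\le\Delta$ for all $k$. Any two agents in the same constraint are at most $h\ge1$ hops apart.

We call $h$ the *span*. The setting of [1] is $h=1$. A constraint contained in a neighborhood $\mathcal N_k$ has span at most two. Agent $k$ can then collect the estimates, project, and return the result.

**Assumption 2 (Independence).** The matrix $\mathcal D$ has full row rank, and $\ker\mathcal D\ne\{0\}$.

Let $\mathcal P$ be the orthogonal projector onto $\ker\mathcal D$. Projecting white estimation errors leaves agent $k$ with covariance $\mathcal P_{kk}$. We therefore define the *cooperation gain* as $G=1/\max_k\|\mathcal P_{kk}\|$. If $u$ is supported on a set $S$ of agents, then $\|\mathcal Pu\|\le G^{-1/2}\sum_{k\in S}\|u_k\|$. Hence

$$
\|\mathcal Pu\|^2\le\frac{|S|}{G}\|u\|^2. \tag{3}
$$

The constraints *enforce agreement in* $\mathbb R^{M_0}$ if the feasible set is $\{w:w_1=\dots=w_N\in\mathbb R^{M_0}\}$. In this single-task case, $G=N$.

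Finally, let $\mathcal L=\sum_p\mathcal D_p^\dagger\mathcal D_p$. Its $p$-th term is an orthogonal projector supported on $\mathcal I_p$, so $0\preceq\mathcal L\preceq\mathcal J\preceq\Delta I$. Its smallest positive eigenvalue is

$$
\lambda=\min_{u\notin\ker\mathcal D}\frac{u^\top\mathcal Lu}{\|(I-\mathcal P)u\|^2}\le\Delta. \tag{4}
$$

### B. Mean behavior analysis

This subsection does not use Assumption 2. Let $w^\star$ solve (1), and set $w^\delta=w^o-w^\star$. Optimality gives $\mathcal P\mathcal Rw^\delta=0$. The mean error $e(i)=\mathbb Ew(i)-w^\star$ satisfies

$$
e(i+1)=(I-\mathcal J^{-1}\mathcal L)\big[e(i)-\mu\mathcal J^{-1}\mathcal R(e(i)-w^\delta)\big].
$$

For $0<\mu<2/\|\mathcal R\|$, this is a contraction in the norm $\|\cdot\|_{\mathcal J}$. Denote its limit by $e$, and put $q=\mathcal R(e-w^\delta)$. Then $\mathcal Le=-\mu(I-\mathcal L\mathcal J^{-1})q$. Multiplying by $\mathcal P$ and by $\mathcal L^\dagger$ gives

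$$
\mathcal Pq=0,\qquad (I-\mathcal P)e=-\mu\mathcal Hq,\qquad
\mathcal H=\mathcal L^\dagger-(I-\mathcal P)\mathcal J^{-1}(I-\mathcal P).
$$

Since $\mathcal L\preceq\mathcal J$, we have $\mathcal H=\mathcal L^\dagger(\mathcal L-\mathcal L\mathcal J^{-1}\mathcal L)\mathcal L^\dagger\succeq0$. Define the *bias coefficient* $\beta=\|\mathcal H\|$. Since $0\preceq\mathcal J^{-1}\preceq I$,

$$
\frac1\lambda-1\le\beta\le\frac1\lambda. \tag{5}
$$

For white regressors, $\mathcal R=I$, we have $\mathcal Pe=0$. Therefore $e=(I+\mu\mathcal H)^{-1}\mu\mathcal Hw^\delta$. As $w^o$ varies, $w^\delta$ ranges over $(\ker\mathcal D)^\perp$, so

$$
\boxed{\ \sup_{w^\delta\ne0}\frac{\|e\|}{\|w^\delta\|}=\frac{\mu\beta}{1+\mu\beta}.\ } \tag{6}
$$

The same coefficient gives an upper bound for any $\mathcal R$. Indeed, $q^\top e=-\mu q^\top\mathcal Hq\le0$ implies $\|q\|_{\mathcal R^{-1}}\le\|w^\delta\|_{\mathcal R}$. Also, $\mathcal P\mathcal Re=0$ implies $\|e\|_{\mathcal R}^2=-\mu e^\top\mathcal R\mathcal Hq$. Thus $\|e\|_{\mathcal R}\le\mu\beta\|\mathcal R\|\,\|w^\delta\|_{\mathcal R}$.

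Reference [1] also allows general weights among virtual copies of each agent. Appendix A shows that, for small $\lambda$, no choice of these weights brings the worst-case relative bias below the order $\min\{1,\mu/\sqrt\lambda\}$.

## III. Performance Limit for Independent Constraints

We use Assumptions 1 and 2 together with the following condition, which holds in particular when the girth is at least $g$.

**Assumption 3 (Few short cycles).** The cycles of length less than $g$ are pairwise vertex-disjoint.

We shall find a vector that nearly satisfies the homogeneous constraints and is supported on a small part of the network.

### A. Lifting the constraints

Choose a spanning tree containing all but one link of each short cycle. Orient the links that lie neither in this tree nor on a short cycle, and let $\Gamma$ be the free group that they generate. Label each such link by its generator, and all other links by the identity.

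The covering graph has vertices $(k,a)$, with $k$ an agent and $a\in\Gamma$. A link from $k$ to $k'$ with label $s$ joins $(k,a)$ to $(k',as)$. This graph has two properties.

- Its cycles are pairwise vertex-disjoint. Indeed, it consists of copies of the spanning tree with the short cycles completed, joined by bridges along the Cayley tree of $\Gamma$.
- Distinct vertices over the same agent are at distance at least $g$. Indeed, a closed walk shorter than $g$ reduces to the empty walk by deleting short cycles and back-and-forth steps, all of which have trivial label.

Set $B_p=(\mathcal D_p\mathcal D_p^\top)^{-1/2}\mathcal D_p$, so that $\|B_p\|=1$ and $\mathcal L=\sum_pB_p^\top B_p$. Choose an anchor $k_p\in\mathcal I_p$ and a shortest path from it to each agent of $\mathcal I_p$. For every $a\in\Gamma$, lift these paths from $(k_p,a)$ and apply $B_p$ at their endpoints.

This defines a matrix $\widetilde B$ that is invariant under left multiplication by $\Gamma$. Each vertex over $k$ belongs to exactly one lift of each constraint involving $k$. Hence $\|\widetilde B\|^2\le\Delta$ on square-summable vectors.

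Let $Y$ be a set of vertices of diameter less than $g-2h$. It maps injectively to the network. Suppose that $v,v'\in Y$ lie over agents of $\mathcal I_p$. The lift of constraint $p$ containing $v$ contains a vertex $v''$ over the same agent as $v'$, within $2h$ of $v$. Then $v'$ and $v''$ are less than $g$ apart, so they coincide. It follows that $\widetilde B^\top\widetilde B$ and $\mathcal L$ have the same principal submatrix on $Y$ and on its image.

### B. Counting equations

For a $\Gamma$-invariant square matrix $X$, let $\tau(X)$ be the sum of the diagonal entries whose group coordinate is the identity. If $X$ and $Z$ are invariant and have finitely many nonzeros in each row and column, then

$$
\tau(XZ)=\sum_{i,j,a}X_{(i,1),(j,a)}Z_{(j,a),(i,1)}
=\sum_{i,j,a}Z_{(j,1),(i,a^{-1})}X_{(i,a^{-1}),(j,1)}=\tau(ZX).
$$

The positive powers of $\widetilde B^\top\widetilde B$ and $\widetilde B\widetilde B^\top$ therefore have equal traces. For every integer $t\ge1$, Assumption 2 gives

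$$
\tau\big[(I-\widetilde B^\top\widetilde B/\Delta)^t\big]-\tau\big[(I-\widetilde B\widetilde B^\top/\Delta)^t\big]
=M-\#\{\text{rows of }\mathcal D\}\ge1. \tag{7}
$$

The second trace is nonnegative. If $\widetilde B^\top\widetilde B$ were bounded below by a positive multiple of $I$, the first trace would tend to zero, contradicting (7). Thus, for every $\varepsilon>0$, there is a finitely supported unit vector $u$ with $\|\widetilde Bu\|\le\varepsilon$.

### C. Localization

Let $14h\le\rho\le g$ and $r=\lfloor\rho/14\rfloor\ge h$. Let $\phi(s)$ be proportional to $\sin(\pi s/(r+1))$ for $s=1,\dots,r$, and zero at other integers. Normalize it so that $\sum_s\phi(s)^2=1$. Then

$$
\sum_s[\phi(s+1)-\phi(s)]^2=4\sin^2\frac{\pi}{2(r+1)}\le\frac{\pi^2}{(r+1)^2}.
$$

Root the covering graph, and let $|v|$ be the depth of $v$, that is, its distance from the root. For $t\in\mathbb Z$, define $u^t_v=\phi(|v|-t)u_v$. Then $\sum_t\|u^t\|^2=1$.

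In each lifted constraint, write $\phi(|v|-t)$ as its value at the anchor plus a difference. The two depths differ by at most $h$, so the squared differences sum over $t$ to at most $\pi^2h^2/(r+1)^2$. Each vertex belongs to at most $\Delta$ constraints. The triangle inequality gives

$$
\Big(\sum_t\|\widetilde Bu^t\|^2\Big)^{1/2}\le\varepsilon+\frac{\pi h\sqrt\Delta}{r+1}.
$$

For small $\varepsilon$, some nonzero $u^t$ therefore satisfies

$$
\|\widetilde Bu^t\|^2\le\frac{\pi^2\Delta h^2}{r^2}\|u^t\|^2. \tag{8}
$$

Its support lies in $r$ consecutive depths. Enlarge this band by $h$ on each side, so that its depths differ by at most $W=3r-1$. Split $u^t$ according to the connected components of the enlarged band. Two support vertices in a common constraint are joined inside the band by a path of length at most $2h$. No constraint therefore meets two pieces, and some nonzero piece still satisfies (8).

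Each component has diameter at most $4W+1$ in the covering graph. To see this, join two of its vertices by a simple path within the component. In the tree of blocks and cut vertices of the covering graph, the path ascends to a highest block or cut vertex and then descends. Each end of this highest part equals the corresponding endpoint of the path or separates it from the root. It is thus within distance $W$ of that endpoint. A block is a link or a cycle, so it has at most two vertices at each depth. The highest part therefore has length at most $2W+1$.

Since $4W+1=12r-3<\rho-2h$, Section III-A transfers the piece to the network. We have proved the following.

**Lemma 1.** *Under Assumptions 1–3, for $14h\le\rho\le g$ there is a nonzero vector $u$, supported on a set of diameter less than $\rho$, such that*

$$
u^\top\mathcal Lu\le C\Delta h^2\rho^{-2}\|u\|^2.
$$

### D. Multitask problems

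Suppose that the network has maximum degree at most $d\ge2$, and take $\rho=\min\{g,\log_dG\}$. If $\rho<14h$, the bound $\lambda\le\Delta$ suffices. Otherwise, the vector just constructed lies in a ball of radius $12r-3$, which contains at most $d^{12r-2}\le G/4$ agents. By (3), $\|(I-\mathcal P)u\|^2\ge\frac34\|u\|^2$. Relations (4) and (5) give our first result.

**Theorem 1.** *Let Assumptions 1–3 hold on a network of maximum degree at most $d\ge2$, and let $G>1$. For all task dimensions and all real constraint coefficients,*

$$
\boxed{\ 1+\beta\ \ge\ \frac1\lambda\ \ge\ \frac{\min\{g,\log_dG\}^2}{C\Delta h^2}.\ } \tag{9}
$$

The bound holds however large the algebraic connectivity is.

### E. Single-task problems

Suppose now that the constraints enforce agreement, that $h=1$, and that the girth is at least $g\ge4$. Each constraint then involves two adjacent agents $k,k'$. It annihilates agreement vectors, so it contributes at most $\frac12\|u_k-u_{k'}\|^2$ to $u^\top\mathcal Lu$. We show that

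$$
\lambda\le C\Delta\Big(\frac1N+\frac1{g^2}\Big). \tag{10}
$$

By (4), we may assume $g\ge58$. Apply Lemma 1 with $\rho=\lfloor(g-2)/4\rfloor$. Let $S$ be the ball of radius $\rho$ about an agent $o$ in the support. If $|S|\le N/2$, then (3) and (4) give (10).

Suppose that $|S|>N/2$. The ball $T$ of radius $2\rho$ about $o$ induces a tree, since $4\rho+1<g$. Choose a centroid $c$ of the subtree $S$, so that the components of $S\setminus\{c\}$ have sizes $n_j\le|S|/2$. Give the components of $T\setminus\{c\}$ independent uniform signs. For $k\in T\setminus\{c\}$, let $y_k$ be the sign of its component times

$$
\min\{1,\ 2-\operatorname{dist}(o,k)/\rho\}.
$$

Set $y_k=0$ elsewhere, and let $u_k$ be $y_k$ times a fixed unit vector.

The value of $y$ changes by at most $1$ along links at $c$, and by at most $1/\rho$ along other links. Thus $u^\top\mathcal Lu\le\Delta/2+\Delta N/(4\rho^2)$. Distinct components of $S\setminus\{c\}$ have independent signs, so

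$$
\mathbb E\|(I-\mathcal P)u\|^2\ge|S|-1-\frac{\sum_jn_j^2}{|S|}\ge\frac{|S|-1}{2}\ge\frac N8.
$$

Some choice of signs proves (10).

For scalar tasks, the $N-1$ independent equations form a spanning tree. Applying (10) to that tree and letting $g\to\infty$ gives

$$
\lambda\le C\Delta/N\qquad(M_0=1). \tag{11}
$$

## IV. Attaining the Performance Limit

### A. Core system and transfer to a network

For a set $S$ of agents, define $\operatorname{dev}_S(w)^2=\min_v\sum_{k\in S}\|w_k-v\|^2$. We omit $S$ when it contains all agents.

Suppose that $\mathcal D$ has $(N-1)M_0$ rows, annihilates agreement vectors, and satisfies

$$
\operatorname{dev}(w)\le F\|\mathcal Dw\|\quad\text{for all }w. \tag{12}
$$

Then its kernel is exactly the agreement subspace, and its rows are independent. Since $\mathcal D_p^\top\mathcal D_p\preceq\|\mathcal D_p\|^2\mathcal D_p^\dagger\mathcal D_p$, we also have

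$$
\beta\le1/\lambda\le F^2\max_p\|\mathcal D_p\|^2. \tag{13}
$$

We start from an auxiliary system that ignores the network (see Appendix B).

**Lemma 2.** *There is an absolute integer $K\ge3$ such that, for every $n\ge2$, the following systems on $n$ variables exist. Each variable occurs in at most $K$ constraints, and (12) holds with $F=K$.*

*(a) For scalar variables, there are $n-1$ equations of the form $w_a=w_b$ or $w_a=\theta w_b+(1-\theta)w_c$, with $0<\theta<1$ and distinct indices.*

*(b) For variables in $\mathbb R^{M_0}$ with $M_0\ge2$, there are $(n-1)M_0$ equations, grouped into constraints $A(w_a-w_b)=0$ with $a\neq b$ and $\|A\|\le K$.*

To transfer such a core system to a network, represent its variables by disjoint connected sets $W_a$ of at most $\ell$ agents. Impose equality along a spanning tree of each $W_a$. Impose each core constraint with each of its variables $a$ replaced by some agent of $W_a$. This gives $(|S|-1)M_0$ equations on $S=\bigcup_aW_a$.

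Let $E_a$ be the sum of squared tree residuals in $W_a$. Any two values in $W_a$ differ by at most $\sqrt{\ell E_a}$. Fix representatives $k_a\in W_a$. The core residual evaluated at these representatives has squared norm at most $C\ell\|\mathcal Dw\|^2$. By Lemma 2, some $v$ satisfies $\sum_a\|w_{k_a}-v\|^2\le C\ell\|\mathcal Dw\|^2$. Therefore

$$
\operatorname{dev}_S(w)^2\le2\ell\sum_a\big(\|w_{k_a}-v\|^2+\ell E_a\big)\le C\ell^2\|\mathcal Dw\|^2. \tag{14}
$$

### B. Networks with prescribed girth

First impose equality along a binary tree filled level by level. A link whose lower end has depth $t$ has at most $2N2^{-t}$ agents below it. Cauchy–Schwarz with weights $2^t$ along the paths to the root gives $\operatorname{dev}(w)^2\le2N\|\mathcal Dw\|^2$. Hence $\beta\le4N$.

For $M_0\ge2$, set $n=\lfloor N/((K+1)g)\rfloor$. If $n<2$, then $N=O(g)$ and the tree already gives $\beta=O(\min\{N,g^2\})$.

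Otherwise, take the system of Lemma 2(b). It has between $n-1$ and $Kn$ constraints, which we regard as links. Subdivide these links with the $N-n$ remaining agents, distributed as evenly as possible. Each link receives between $g$ and $Cg$ agents, so the resulting network has girth at least $g$. Assign the interior of each path to one of its endpoints. This produces connected sets $W_a$ of size at most $Cg$, and each core constraint can be placed on a link. Relations (13) and (14) give $\beta\le Cg^2$.

Both constructions have $j_k\le2K$. Together with (5), (10) and (11), they determine the optimal order.

**Theorem 2.** *Fix $\Delta\ge2K$, and let $N\ge2$ and $g\ge4$ be integers. Consider all networks with $N$ agents and girth at least $g$, and all independent constraints of span one that enforce agreement in $\mathbb R^{M_0}$ with $j_k\le\Delta$. Then*

$$
\boxed{\ \inf(1+\beta)=\begin{cases}\Theta(N),&M_0=1,\\ \Theta(\min\{N,g^2\}),&M_0\ge2.\end{cases}\ } \tag{15}
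$$

*The implied constants depend only on $\Delta$.*

### C. Prescribed expander networks

We now fix a network with maximum degree at most $d$ and algebraic connectivity at least $\alpha>0$. Implied constants in this subsection may depend on $d$ and $\alpha$. We may assume that $N$ is large, since a spanning tree handles bounded $N$. We use the following embedding property (see Appendix C).

**Lemma 3.** *There is $\kappa=\Theta(1/\log^2N)$ with the following property. Let $X$ be a loopless multigraph with degrees between $1$ and $K$. Give each vertex $a$ a nonempty set $T_a$ of agents, such that*

$$
\sum_{a:\,k\in T_a}|T_a|^{-1}\le\kappa\quad\text{for every agent }k.
$$

*Then there are disjoint connected sets $W_a$ of size $O(\log N)$, with $W_a\cap T_a\ne\emptyset$, such that a link joins $W_a$ and $W_b$ whenever $ab$ is an edge of $X$.*

*Neighborhood constraints.* It suffices to treat scalar tasks, since a Kronecker product with $I_{M_0}$ handles vectors. Let $X$ be the variable–equation incidence graph of Lemma 2(a), with $n=\lfloor\kappa N/2\rfloor$. Apply Lemma 3 with each $T_a$ equal to the whole network.

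Consider a core equation $p$ with three variables. In each of their sets, choose an agent adjacent to $W_p$. Attach these agents as leaves to a spanning tree of $W_p$. The minimal subtree containing them consists of three legs meeting at an agent $c\in W_p$. Add each leg, without $c$, to the corresponding variable set. All three sets now meet $\mathcal N_c$. For an equation with two variables, do the same with a path and any interior agent $c$.

The enlarged variable sets are disjoint, connected and of size $O(\log N)$. Their union $S$ has at least $n$ agents. Transfer the core system to $S$, placing each equation inside its neighborhood $\mathcal N_c$. For every $k\notin S$, add the equation

$$
(\Lambda w)_k=0.
$$

There are $N-1$ equations in total, each inside a neighborhood.

Shift $w$ to have mean zero on $S$, and put $\sigma=\operatorname{dev}(w)$. The global mean $\bar w$ satisfies $|S|\bar w^2\le\sigma^2$. Hence $\|w\|^2=\sigma^2+N\bar w^2\le2N\sigma^2/|S|$. We also have $\|\Lambda w\|\le2d\sigma$. Splitting $w^\top\Lambda w$ over $S$ and its complement gives

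$$
\alpha\sigma^2\le w^\top\Lambda w\le2d\sigma\operatorname{dev}_S(w)+\sqrt{2N/|S|}\,\sigma\|\mathcal Dw\|.
$$

By (14) and $N/|S|=O(\log^2N)$, inequality (12) holds with $F=O(\log N)$.

*Link constraints.* Let $M_0\ge2$ and $m=\lceil1/\kappa\rceil$. Partition the network into connected sets $T_a$ with between $m$ and $m'=(d+1)m$ agents. To do so, repeatedly remove a lowest subtree with at least $m$ agents from a rooted spanning tree, and merge any remainder with an adjacent piece.

Take the system of Lemma 2(b) with one variable for each $T_a$. Apply Lemma 3 to its constraint multigraph, and transfer the system to $S=\bigcup_aW_a$ using links only.

Every $T_a$ meets $S$. It therefore has a spanning forest in which each tree contains exactly one agent of $S$. Imposing equality along these forests brings the number of equations to $(N-1)M_0$. Each tree has at most $m'$ agents, so

$$
\operatorname{dev}(w)^2\le2m'\operatorname{dev}_S(w)^2+2m'^2\|\mathcal Dw\|^2=O(\log^4N)\,\|\mathcal Dw\|^2.
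$$

Applying (13) to the two constructions gives the following.

**Theorem 3.** *Every network with $N\ge2$ agents, maximum degree at most $d$ and algebraic connectivity at least $\alpha>0$ admits independent constraints that enforce agreement in $\mathbb R^{M_0}$, with $j_k\le2d+K+1$ and*

$$
\boxed{\ \beta=\begin{cases}O(\log^2N),&\text{each constraint inside a neighborhood, }M_0\ge1,\\ O(\log^4N),&\text{each constraint on a link, }M_0\ge2.\end{cases}\ } \tag{16}
$$

*The implied constants depend only on $d$ and $\alpha$.*

### D. Random regular networks

Fix $d\ge3$. A uniformly random $d$-regular graph has the following two properties with probability tending to one.

- For any fixed $\varepsilon>0$, its second adjacency eigenvalue is at most $2\sqrt{d-1}+\varepsilon$ [4].
- Every ball of radius $\lfloor\frac15\log_{d-1}N\rfloor$ contains at most one cycle [14, Lemma 2.1].

The first property lets us apply Theorem 3 with a fixed $\alpha>0$. The second gives Assumption 3 with $g=\lfloor\frac15\log_{d-1}N\rfloor$, so Theorem 1 applies with $G=N$ and $h=2$. For comparison, the $N$ equations $(\Lambda w)_k=0$ have $\mathcal L=\Lambda^2/(d^2+d)$, and hence $\beta\le(d^2+d)/\alpha^2$.

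**Corollary 1.** *Fix $d\ge3$ and $\Delta\ge2d+K+1$. On a random $d$-regular network, consider constraints that enforce scalar agreement, each inside a neighborhood, with $j_k\le\Delta$. With probability tending to one, the infimum of $\beta$ is $\Theta(\log^2N)$ over systems of $N-1$ equations, and $O(1)$ over systems of $N$ equations.*

The lower bound persists for every fixed span and for independent agreement constraints in every dimension $M_0$.

## V. Conclusion and Perspectives

The full row-rank assumption of [1] limits the bias that its algorithm can achieve on networks with few short cycles. With bounded degree, bounded span, boundedly many constraints per agent and a sufficiently large cooperation gain, the bias coefficient grows at least as $g^2$. For agreement, this order is attained by link constraints on suitable networks with vector tasks, and by neighborhood constraints on almost every regular network.

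Two gaps remain. For link constraints and vector tasks on a random regular network, we locate the optimum only between $\log^2N$ and $\log^4N$. For general multitask constraints, we do not claim that the dependence on $G$ in (9) is optimal. Our bias bounds also do not apply to corrected methods such as [7], [8], although the bounds on $\lambda$ are properties of the constraints alone.

## Appendix A: General Weights among Virtual Sub-Nodes

The general algorithm of [1] keeps one copy of $w_k$ for each constraint involving agent $k$. Let the diagonal matrix $\mathcal C$ contain its positive adaptation weights, which sum to one at each agent. Let $\mathcal A$ be its doubly stochastic combination matrix, which mixes copies of the same agent. Let $\mathcal P_e$ project the copies assigned to each constraint onto the null space of that constraint. For a network vector $u$, write $u_e$ for its replication over the copies.

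For $\mathcal R=I$ and $0<\mu<2$, the limiting mean error satisfies

$$
e=\mathcal A^\top\mathcal P_e[e-\mu\mathcal C(e-w_e^\delta)].
$$

Suppose that $\lambda\le1/4$. Take $w^\delta=u$, where $u$ is a unit eigenvector of $\mathcal L$ for $\lambda$, and set $y=(I-\mathcal P_e)u_e$. Then

$$
\|y\|^2=\lambda,\qquad\mathcal Au_e=u_e,\qquad u_e^\top\mathcal Cu_e=1,\qquad\|\mathcal Cu_e\|\le1.
$$

Multiplying the fixed-point equation by $u_e^\top$ gives

$$
y^\top e+\mu(u_e-y)^\top\mathcal Ce=\mu(u_e-y)^\top\mathcal Cu_e\ge\mu/2.
$$

The left side is at most $(\sqrt\lambda+3\mu/2)\|e\|$. Thus $\|e\|\ge\mu/(2\sqrt\lambda+3\mu)$ for every choice of weights.

## Appendix B: Construction of the Core System

*Step 1: A chain of expanders.* The Laplacian of an expander controls every direction except the constant one. We control the constant direction of each expander from the next one, as in the Eilenberg swindle of index theory.

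For $j=0,\dots,t$, take a level of $2^j$ variables $x_j$. For $j\ge1$, let $\Lambda_j$ be a multiple of the Laplacian of a bounded-degree connected graph on this level, with uniformly bounded entries and all positive eigenvalues at least $2$. Such graphs exist by [4] for large $j$, and paths suffice for the other $j$. Let $U_j$ duplicate each entry of $x_{j-1}$ and divide by $\sqrt2$. Impose

$$
y_j:=\Lambda_jx_j+U_jx_{j-1}=0,\qquad j=1,\dots,t.
$$

There are $2^{t+1}-1$ variables and one fewer equation.

Write $x_j=\bar x_j+x_j'$ and $y_j=\bar y_j+y_j'$ for the constant and zero-mean parts. The isometry $U_j$ respects this decomposition. Hence

$$
\|\bar y_j\|=\|\bar x_{j-1}\|,\qquad2\|x_j'\|\le\|y_j'\|+\|x_{j-1}'\|,\qquad x_0'=0.
$$

The triangle inequality over the levels gives $\sum_j\|x_j'\|^2\le\sum_j\|y_j'\|^2$. Therefore $\|x\|\le\|y\|$ whenever $\bar x_t=0$.

Choose an injection $\iota$ from the lower levels into level $t$. Substitute $x_v=w_v$ on level $t$, and $x_v=w_v-w_{\iota(v)}$ elsewhere. The equations now annihilate constant $w$. After shifting $w$ so that $\bar x_t=0$, we obtain

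$$
\operatorname{dev}(w)\le\|w\|\le2\|x\|\le2\|y\|.
$$

The coefficients and the numbers of nonzeros per row and column are bounded.

In the next two steps, we replace each constraint by a group of boundedly many constraints and new variables. Each replacement annihilates agreement vectors and has three properties.

1. The number of scalar equations grows by the number of new scalar unknowns.
2. The old residual is at most a constant times the residual of the group.
3. For any common value $v$, the deviation of a new variable from $v$ is at most a constant times the sum of the group residual and the deviations from $v$ of the old variables involved.

Each variable occurs in boundedly many constraints. Summing squares therefore shows that such a step preserves (12), with a larger absolute constant.

*Step 2: At most three variables per equation.* The coefficients of an equation sum to zero. The equation is thus a bounded multiple of the difference of two convex combinations with disjoint supports. Compute each combination by a bounded chain of new variables $w_a=\theta w_b+(1-\theta)w_c$, and equate the two results. Successive substitution verifies properties 1–3.

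*Step 3: Pairwise constraints for vector tasks.* Apply the preceding system to each of the $M_0\ge2$ coordinates. Split the coordinates into at most three classes, each of size at most $M_0/2$. For one class, write a task as $(\xi,\eta,\zeta)$. Here $\xi$ is that class, $\eta$ is an equally large group of other coordinates, and $\zeta$ is the possibly empty remainder.

Replace $\xi_a=\theta\xi_b+(1-\theta)\xi_c$ by the following pairwise equations, with two new variables $w_s,w_{s'}\in\mathbb R^{M_0}$:

$$
\begin{gathered}
\xi_s=\xi_b,\qquad(\eta_s,\zeta_s)=(\eta_c,\zeta_c),\qquad\zeta_{s'}=\zeta_c,\qquad\xi_a=\xi_{s'},\\
\theta(\xi_{s'}-\xi_s)+(\eta_{s'}-\eta_s)=0,\\
(1-\theta)(\xi_{s'}-\xi_c)-(\eta_{s'}-\eta_c)=0.
\end{gathered}
$$

The number of equations grows by $2M_0$. Adding the last two and using the first two gives $\xi_{s'}=\theta\xi_b+(1-\theta)\xi_c$, up to a bounded combination of residuals. Either of the last two equations then determines $\eta_{s'}$ with bounded coefficients. Properties 1–3 follow, uniformly in $\theta$ and $M_0$. Make this replacement for every class and every three-variable equation.

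*Step 4: Arbitrary size.* In either construction, the number $n_t$ of variables lies between $2^t$ and $C2^t$. Given $n$, take the largest $t\ge1$ with $n_t\le n$. Attach the remaining variables evenly to the existing ones by equalities. Each receives boundedly many copies, so (12) is preserved up to a constant. If no such $t$ exists, then $n$ is bounded and a path suffices. This proves Lemma 2. ∎

## Appendix C: Embedding in an Expander

Finding minors in expanders by routing short paths goes back to Kleinberg and Rubinfeld [15]; see also [16]. We give a proof along these lines because we need to control the size and location of each set.

The matrix $Q=I-\Lambda/(2d)$ is symmetric, stochastic and positive semidefinite. For $\ell=\lceil(2d/\alpha)\ln(2N)\rceil$, all entries of $Q^\ell$ lie in $[1/(2N),2/N]$. Set

$$
\kappa=\frac1{2000K^2(\ell+1)^2}.
$$

The hypothesis of Lemma 3 implies that $X$ has at most $\kappa N$ vertices.

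Choose independent roots $r_a$, uniformly in $T_a$. For each edge $ab$, run independent $\ell$-step $Q$-walks from $r_a$ and $r_b$, called *end segments*. Join their endpoints by an $\ell$-step $Q$-walk conditioned on those endpoints, called the *middle segment*. Given the roots, different edges use independent randomness. Also given the roots, the law of a middle segment is at most $8$ times that of a stationary walk, by the bounds on $Q^\ell$.

There are two kinds of bad event.

1. Two end segments belonging to different vertices of $X$ meet.
2. A middle segment meets a segment of another edge.

Since $Q$ is doubly stochastic, the expected number of end segments at a given agent and step is at most $K\kappa$. The events of the first kind that involve a fixed segment therefore have total probability at most $K\kappa(\ell+1)^2$.

Each event of the second kind has probability at most $8(\ell+1)^2/N$, and there are at most $3K\kappa N/2$ segments. All bad events involving a fixed segment thus have total probability at most $13K\kappa(\ell+1)^2$.

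Regard the roots and the random seeds of the edges as independent variables. A bad event depends on at most six of them, and each affects at most $3K$ segments. The events sharing a variable with a given event, including itself, have total probability at most

$$
18K\cdot13K\kappa(\ell+1)^2\le1/8.
$$

The Lovász local lemma [17] states that all bad events can be avoided if there are numbers $z_E\in[0,1)$ with $\Pr(E)\le z_E\prod_{E'}(1-z_{E'})$, where $E'$ ranges over the other events sharing a variable with $E$. The choice $z_E=2\Pr(E)$ satisfies this condition.

Fix an outcome with no bad event, and let $W_a$ be the union of the end segments at $a$. These sets are connected and disjoint, and $r_a\in W_a\cap T_a$. The middle segment of an edge $ab$ joins $W_a$ to $W_b$ and avoids all segments of other edges. Within it, take a shortest path between these two sets and add its interior to $W_a$. After doing so for every edge, the sets have all the required adjacencies and size at most $2K(\ell+1)$. This proves Lemma 3. ∎
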